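\documentclass[12pt,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\setkomafont{sectioning}{\normalfont\bfseries}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmax}{argmax}

\title{Stationary Equilibria of Finite Mean Field Games: A Short Proof by Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a discounted mean field game with finitely many states and actions, the stationary equilibrium distributions are the fixed points of a set-valued best response map. The main theorem of \citet{Neumann} states that, for irreducible generators, each value of this map is the convex hull of the stationary distributions of the optimal deterministic strategies. We give a proof in which the convex weights are the stationary distribution of an auxiliary Markov chain on these strategies: draw a state from the stationary distribution of the current strategy, and resample the action in that state. The argument needs no determinants, ranks, extreme points or induction. A small modification gives a version of the theorem for reducible generators. For continuous rates and rewards we also derive the existence of a stationary equilibrium in mixed strategies from one application of Brouwer's theorem.
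\end{abstract}

\section{Introduction}

Mean field games, which go back to \citet{LasryLions} and \citet{Huang}, describe a continuum of players who interact through the distribution of their states. When only finitely many actions are available, an equilibrium may require the players to randomize. A search for all equilibria therefore seems to involve infinitely many strategies.

\citet{Neumann} showed that, for stationary equilibria in continuous time with finitely many states and actions and discounted rewards, finitely many strategies suffice. For a population distribution $m$, let $\cD(m)$ be the set of optimal deterministic stationary strategies. Let $\phi(m)$ be the set of distributions that are stationary under some optimal stationary strategy, possibly mixed. The equilibrium distributions are the fixed points of $\phi$. Her main theorem (Theorem 5.2 there) says that if the deterministic strategies $d$ have irreducible generators, with stationary distributions $x^d(m)$, then
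\[
\phi(m)=\conv\{x^d(m): d\in\cD(m)\}.
\]

The difficulty is to write the stationary distribution of a mixed strategy $\pi$ as an average of the $x^d(m)$. Stationary distributions do not depend linearly on the strategy, so weights that represent $\pi$ itself will in general not do. We obtain suitable weights from the following Markov chain on $\cD(m)$:
\begin{quote}
\emph{If the current strategy is $d$, draw a state $i$ from $x^d(m)$ and replace the action $d(i)$ by a fresh sample from $\pi_i$.}
\end{quote}
A one-line computation shows that any stationary distribution of this chain solves the problem. Apart from the elementary description of the optimal strategies, which we prove as well, the argument uses only that a finite Markov chain has a stationary distribution and that an irreducible one has no more than one. Both facts are already needed to state the theorem.

\subsection{Related Literature}

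The model is that of \citet{Doncel}, in the stationary formulation of \citet{Neumann}. Neumann proves her main theorem by expressing stationary distributions through Cramer's rule and expanding the determinants multilinearly. To show that the resulting weights are well defined and non-negative, she uses a spectral lemma based on $M$-matrices, a rank computation and the intermediate value theorem.

For fixed $m$ the theorem concerns a single Markov decision process. It can also be deduced from the classical theory of state-action frequencies, see \citet{Manne}, \citet{Wagner}, \citet{Derman} and \citet[Chapter 8]{Puterman}. This is the shortest earlier route known to us. The stationary state-action frequencies form a polytope, which is the convex hull of its vertices. A vertex is a basic feasible solution, and one constraint is redundant, so a vertex has no more positive entries than there are states. By irreducibility every state carries positive mass, so a vertex uses exactly one action per state. Our proof replaces these steps, and the polyhedral theory behind them, by the computation of one expectation. It also identifies the weights.

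Extreme points of the set of frequencies are studied by \citet{AltmanShwartz} for countable models and by \citet[Lemma 6]{Montufar} for finite models that may be reducible. In particular, our version for reducible generators has a known counterpart in discrete time. For total rewards, \citet{FeinbergRothblum} split randomized strategies at single states and give an iterative decomposition algorithm.

The closest work is \citet{Ortner}. For two actions per state, the linear system \eqref{eq:match} below is implicit in the proof of his Theorem 2.3. He solves it by alternating sums over permutations, and the resulting coefficients may have either sign. The step that we believe to be new is to read this system as a consequence of stationarity for a chain on strategies, which provides a non-negative solution at once. The chain resembles the Gibbs sampler \citep{Geman}, except that the site to be updated is drawn from a law that depends on the configuration. Auxiliary balance equations play a related role in the existence proof for correlated equilibria of \citet{HartSchmeidler} and in the proof of the Markov chain tree theorem by \citet{AnantharamTsoucas}. The easy inclusion in the theorem is the classical passage from frequencies to strategies.

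Neumann's existence theorem (Theorem 4.1 there) is proved with Kakutani's theorem. For discrete time see \citet{JovanovicRosenthal} and \citet{Elokda}. Our proof combines standard devices: a continuous improvement map as in \citet{Nash}, the value vector as an additional unknown as in \citet{Fink}, and the projection map familiar from variational inequalities.

\subsection{Organization of the Paper}

Section \ref{sec:model} fixes the notation, and Section \ref{sec:control} describes the optimal strategies. Section \ref{sec:existence} treats existence. Section \ref{sec:fixed}, which does not depend on Section \ref{sec:existence}, contains the proof of the main theorem and its extension to reducible generators. Section \ref{sec:example} computes the resampling chain in an example.

\section{The Model}
\label{sec:model}

The states are $\cS=\{1,\dots,S\}$ and the actions are $\cA=\{1,\dots,A\}$. We write $\cP(E)$ for the set of probability vectors on a finite set $E$. We are given a discount rate $\beta>0$ and, for each population distribution $m\in\cP(\cS)$, rewards $r_{ia}(m)\in\mathbb{R}$ and transition rates $Q_{ija}(m)$. The rates satisfy $Q_{ija}(m)\ge0$ for $j\ne i$ and $\sum_j Q_{ija}(m)=0$.

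A \emph{strategy} $\pi$ assigns to each state $i$ a measurable function $t\mapsto\pi_i(t)=(\pi_{ia}(t))_a\in\cP(\cA)$ on $[0,\infty)$. The set of strategies is $\Pi$, and $\Pi^s=\cP(\cA)^S$ is the set of \emph{stationary} strategies, which do not depend on $t$. A map $d:\cS\to\cA$ is identified with the stationary strategy $d_{ia}=\mathbf{1}\{d(i)=a\}$. These \emph{deterministic} stationary strategies form the set $D^s$.

Suppose the population stays at $m$ and a player with initial law $x_0$ uses $\pi$. The law $x(t)\in\cP(\cS)$ of the player's state is the absolutely continuous solution of
\begin{equation}
\label{eq:forward}
\dot x_j(t)=\sum_{i,a}x_i(t)\pi_{ia}(t)Q_{ija}(m)\quad\text{for almost all }t,\qquad x(0)=x_0,
\end{equation}
and the player's reward is
\[
V_{x_0}(\pi,m)=\int_0^\infty e^{-\beta t}\sum_{i,a}x_i(t)\pi_{ia}(t)r_{ia}(m)\,\mathrm{d}t .
\]
We call $\pi$ \emph{optimal for $m$} if $V_{x_0}(\pi,m)\ge V_{x_0}(\pi',m)$ for all $x_0\in\cP(\cS)$ and all $\pi'\in\Pi$. A stationary strategy has the generator $Q^\pi_{ij}(m)=\sum_a\pi_{ia}Q_{ija}(m)$.

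\begin{definition}
A \emph{stationary mean field equilibrium} is a pair $(m,\pi)\in\cP(\cS)\times\Pi^s$ such that $\pi$ is optimal for $m$ and $m^TQ^\pi(m)=0$.
\end{definition}

A \emph{stationary distribution} is a probability vector $x$ with $x^TQ=0$ in the case of a generator $Q$, and with $x^TP=x^T$ in the case of a stochastic matrix $P$. We use the textbook fact that on a finite state space a stationary distribution always exists, and that it is unique if the chain is irreducible (see for example \citealp{Norris}).

\section{The Individual Control Problem}
\label{sec:control}

We need to know that optimality of a stationary strategy can be checked state by state. This is classical (see \citealp[Chapter 6]{Puterman}, and \citealp[Theorem 3.2]{Neumann}). To keep the paper self-contained, we include the usual verification argument. For $v\in\mathbb{R}^S$ put
\[
H_{ia}(m,v)=r_{ia}(m)+\sum_jQ_{ija}(m)v_j .
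\]

\begin{lemma}
\label{lem:control}
Let $m\in\cP(\cS)$. There is a unique $v\in\mathbb{R}^S$ with $\beta v_i=\max_aH_{ia}(m,v)$ for all $i$. A stationary strategy $\pi$ is optimal for $m$ if and only if each $\pi_i$ is concentrated on $O_i(m):=\argmax_aH_{ia}(m,v)$.
\end{lemma}

\begin{proof}
Choose $h>0$ with $h(\beta+|Q_{iia}(m)|)\le1$ for all $i,a$, and set
\begin{equation}
\label{eq:bellman}
\begin{split}
(T_mv)_i&=v_i+h\Big(\max_aH_{ia}(m,v)-\beta v_i\Big)\\
&=\max_a\Big\{hr_{ia}(m)+\sum_j\big[(1-h\beta)\delta_{ij}+hQ_{ija}(m)\big]v_j\Big\}.
\end{split}
\end{equation}
The coefficients in square brackets are non-negative and sum to $1-h\beta<1$. Hence $T_m$ is a contraction in the maximum norm, and its unique fixed point is the required $v$.

Let $g_{ia}=\beta v_i-H_{ia}(m,v)$. Then $g_{ia}\ge0$, with equality exactly for $a\in O_i(m)$. For any $\pi\in\Pi$, equation \eqref{eq:forward} gives almost everywhere
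\[
\frac{\mathrm{d}}{\mathrm{d}t}\big(e^{-\beta t}x(t)^Tv\big)=-e^{-\beta t}\sum_{i,a}x_i(t)\pi_{ia}(t)\big(r_{ia}(m)+g_{ia}\big),
\]
and therefore
\[
V_{x_0}(\pi,m)=x_0^Tv-\int_0^\infty e^{-\beta t}\sum_{i,a}x_i(t)\pi_{ia}(t)g_{ia}\,\mathrm{d}t .
\]
So no strategy earns more than $x_0^Tv$, and a stationary strategy concentrated on the sets $O_i(m)$ earns exactly this amount. Any other stationary strategy has $\pi_{ia}g_{ia}>0$ for some $i,a$. If the player starts in this state $i$, then $x_i(t)>0$ for small $t$. The integral is then positive, and $\pi$ is not optimal.
\end{proof}

Let $\cD(m)$ be the set of those $d\in D^s$ that are optimal for $m$. Every $\pi\in\Pi^s$ equals $\sum_{d\in D^s}\big(\prod_i\pi_{id(i)}\big)d$, so the lemma gives
\begin{equation}
\label{eq:product}
\cD(m)=\prod_{i\in\cS}O_i(m),\qquad \conv\cD(m)=\prod_{i\in\cS}\cP(O_i(m)),
\end{equation}
and $\conv\cD(m)$ is the set of all optimal stationary strategies.

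\section{Existence}
\label{sec:existence}

If the distribution, the strategy and the value vector are updated together, equilibria arise as fixed points of a single-valued continuous map.

\begin{theorem}
If all $Q_{ija}$ and $r_{ia}$ are continuous on $\cP(\cS)$, then a stationary mean field equilibrium exists.
\end{theorem}

\begin{proof}
By compactness there are $h,R>0$ with $h(\beta+|Q_{iia}(m)|)\le1$ and $|r_{ia}(m)|\le\beta R$ for all $i,a,m$. Let $\proj$ be the Euclidean projection of $\mathbb{R}^A$ onto $\cP(\cA)$, and write $H_i=(H_{ia})_a$. On the compact convex set $K=\cP(\cS)\times\Pi^s\times[-R,R]^S$ define a continuous map $(m,\pi,v)\mapsto(m',\pi',v')$ by
\[
m'=\big(I+hQ^\pi(m)\big)^Tm,\qquad \pi_i'=\proj\big(\pi_i+H_i(m,v)\big),\qquad v'=T_mv .
\]
It maps $K$ into $K$, because $I+hQ^\pi(m)$ is a stochastic matrix and \eqref{eq:bellman} gives $|v_i'|\le h\beta R+(1-h\beta)R=R$. By Brouwer's theorem it has a fixed point $(m,\pi,v)$.

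The equation $m'=m$ says that $m^TQ^\pi(m)=0$. The equation $v'=v$ says that $v$ is the vector of Lemma \ref{lem:control}. Finally, the projection satisfies $(u-\proj u)^T(p-\proj u)\le0$ for all $u\in\mathbb{R}^A$ and $p\in\cP(\cA)$. Thus $\pi_i'=\pi_i$ gives $H_i(m,v)^Tp\le H_i(m,v)^T\pi_i$ for all $p\in\cP(\cA)$. Hence $\pi_i$ is concentrated on $O_i(m)$, and $\pi$ is optimal for $m$.
\end{proof}

\section{The Fixed Point Problem}
\label{sec:fixed}

The best response map is
\[
\phi(m)=\{x\in\cP(\cS): x^TQ^\pi(m)=0\text{ for some }\pi\in\conv\cD(m)\}.
\]
By Section \ref{sec:control}, a distribution $m$ belongs to a stationary mean field equilibrium if and only if $m\in\phi(m)$.

\subsection{The Resampling Chain}

The following is the main theorem of \citet{Neumann}. She assumes irreducibility for all $d\in D^s$, and we need it only for the optimal ones.

\begin{theorem}
\label{thm:main}
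Let $m\in\cP(\cS)$. Suppose that for each $d\in\cD(m)$ the generator $Q^d(m)$ is irreducible, and let $x^d(m)$ be its stationary distribution. Then
\[
\phi(m)=\conv\{x^d(m):d\in\cD(m)\}.
\]
\end{theorem}

\begin{proof}
We drop $m$ from the notation and put $x^\lambda=\sum_d\lambda_dx^d$ for $\lambda\in\cP(\cD)$. Say that $\lambda\in\cP(\cD)$ and $\pi\in\conv\cD$ \emph{match} if
\begin{equation}
\label{eq:match}
\sum_{d}\lambda_d\,x^d_i\,(\pi_{ia}-d_{ia})=0\qquad\text{for all }i\in\cS,\ a\in\cA .
\end{equation}
Multiplying by $Q_{ija}$ and summing over $i$ and $a$, we see that a matching pair satisfies
\begin{equation}
\label{eq:stat}
(x^\lambda)^TQ^\pi=\sum_d\lambda_d(x^d)^TQ^d=0 .
\end{equation}

\emph{Every $\lambda$ matches some $\pi$.} Put $\pi_{ia}=\sum_d\lambda_dx^d_id_{ia}/x^\lambda_i$. (If $x^\lambda_i=0$, then all $\lambda_dx^d_i$ vanish and any $\pi_i\in\cP(O_i)$ will do.) Then $\pi\in\conv\cD$ by \eqref{eq:product}, and \eqref{eq:match} holds. By \eqref{eq:stat} we have $x^\lambda\in\phi$, which proves ``$\supseteq$''.

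\emph{Every $\pi$ matches some $\lambda$.} Consider the Markov chain that moves from $d$ to $d'$ by drawing a state $k$ from $x^d$, drawing $d'(k)$ from $\pi_k$, and keeping all other actions. By \eqref{eq:product} it stays in $\cD$. The action in state $i$ is redrawn with probability $x^d_i$, so
\[
\mathbb{E}\big[d'_{ia}-d_{ia}\,\big|\,d\big]=x^d_i\,(\pi_{ia}-d_{ia}).
\]
Let $d$ be distributed according to a stationary distribution $\lambda$ of this finite chain. Then $d'$ has the same law as $d$, and taking expectations gives \eqref{eq:match}. The generator $Q^\pi$ is a convex combination of irreducible generators and hence irreducible. By \eqref{eq:stat}, its only stationary distribution is $x^\lambda$. This proves ``$\subseteq$''.
\end{proof}

The description of all equilibria in \citet[Theorem 5.7]{Neumann} is the following immediate consequence, with the points $m$ grouped according to the value of $\cD(m)$.

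\begin{corollary}
Let $m\in\cP(\cS)$ be such that $Q^d(m)$ is irreducible for all $d\in\cD(m)$. Then $m$ belongs to a stationary mean field equilibrium if and only if $m\in\conv\{x^d(m):d\in\cD(m)\}$.
\end{corollary}

\begin{remark}
Condition \eqref{eq:match} has a direct meaning in the game. Divide the population into groups of sizes $\lambda_d$, where group $d$ plays $d$ and is distributed according to $x^d$. Then \eqref{eq:match} says that, among all players in state $i$, the share $\pi_{ia}$ chooses action $a$.
\end{remark}

\begin{remark}
The chain also explains the weights in Neumann's proof. They are proportional to $\mu_d=|\det\tilde Q^d|\prod_k\pi_{kd(k)}$, where $\tilde Q^d$ is $(Q^d)^T$ with its last row replaced by ones. By Cramer's rule, $x^d_i\det\tilde Q^d$ is a cofactor that does not involve $d(i)$. If $d$ and $d'$ differ only in state $i$, it follows that
\[
\mu_d\,x^d_i\,\pi_{id'(i)}=\mu_{d'}\,x^{d'}_i\,\pi_{id(i)} .
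\]
These are the detailed balance equations of the resampling chain. So her determinants compute a stationary distribution of this chain, whereas the proof above needs only its existence.
\end{remark}

\subsection{Reducible Generators}

Irreducibility served only to make stationary distributions unique. Without it, we run the same chain for one closed class at a time. We use the standard fact that every stationary distribution of a finite Markov chain is a convex combination of the unique stationary distributions of its closed communicating classes.

\begin{theorem}
For every $m\in\cP(\cS)$,
\[
\phi(m)=\conv\{x\in\cP(\cS):x^TQ^d(m)=0\text{ for some }d\in\cD(m)\}.
\]
\end{theorem}

\begin{proof}
The stationary distributions of each $Q^d$ form a non-empty convex set. Hence any point of the right-hand side can be written as $\sum_{d\in\cD}\lambda_dx^d$, with $\lambda\in\cP(\cD)$ and $x^d$ stationary for $Q^d$. The proof of ``$\supseteq$'' in Theorem \ref{thm:main} applies without change.

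Conversely, let $x$ be stationary for $Q^\pi$, where $\pi\in\conv\cD$. Since the right-hand side is convex, we may assume that $x$ is the unique stationary distribution concentrated on a closed communicating class $C$ of $Q^\pi$. Let
\[
\cD_\pi=\{d\in D^s:\pi_{id(i)}>0\text{ for all }i\},
\]
which is a non-empty subset of $\cD$. For $d\in\cD_\pi$, $i\in C$ and $j\notin C$ we have $0\le\pi_{id(i)}Q^d_{ij}\le Q^\pi_{ij}=0$. So $C$ is closed for $Q^d$, and we can choose a stationary distribution $x^d$ of $Q^d$ that is concentrated on $C$. With these choices the resampling chain is a Markov chain on $\cD_\pi$, and as before any stationary distribution $\lambda$ of it satisfies \eqref{eq:match}. By \eqref{eq:stat}, $x^\lambda$ is stationary for $Q^\pi$. It is concentrated on $C$, so $x^\lambda=x$.
\end{proof}

\section{An Example}
\label{sec:example}

In the consumer choice model of \citet[Section 6.1]{Neumann} there are two states. A player leaves the current state at rate $b$ under the action ``change'' and at rate $\epsilon$ under the action ``stay'', where $0<\epsilon<b$. Consider a population distribution at which both actions are optimal in state $1$ and only ``stay'' is optimal in state $2$. Then $\cD$ consists of $d=(\text{change},\text{stay})$ and $e=(\text{stay},\text{stay})$, with
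\[
x^d=\frac{1}{b+\epsilon}\begin{pmatrix}\epsilon\\ b\end{pmatrix},\qquad x^e=\frac12\begin{pmatrix}1\\1\end{pmatrix}.
\]
Let $\pi=pd+(1-p)e$ with $0<p<1$. Under $\pi$, state $1$ is left at rate $q=pb+(1-p)\epsilon$. The resampling chain moves from $d$ to $e$ with probability $(1-p)\epsilon/(b+\epsilon)$ and from $e$ to $d$ with probability $p/2$. Its stationary distribution is
\[
\lambda_d=\frac{p(b+\epsilon)}{q+\epsilon},\qquad\lambda_e=\frac{2(1-p)\epsilon}{q+\epsilon}.
\]
Indeed, $\lambda_dx^d+\lambda_ex^e=(\epsilon,q)^T/(q+\epsilon)$ is the stationary distribution of $Q^\pi$. Note that $\lambda_d>p$. Players who follow $d$ spend less time in state $1$ than the others, so they must make up more than the share $p$ of the population in order to make up the share $p$ of the players in that state.

\end{document}
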